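# A SHORT PROOF OF THE SENSITIVITY THEOREM FOR SECOND-ORDER COMPOSED CONTINGENT DERIVATIVES UNDER BENSON PROPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Liang, Wan and He that the second-order composed contingent derivative of the proper perturbation map consists of Benson proper minimal points of the derivative of the feasible set map. The feasible set map is assumed to be cone-convex, the parameter interior to its domain, and the reference point normally Benson proper minimal. For an infinite-dimensional parameter space we also assume lower semicontinuity of the profile map. The original proof uses this property although the original statement omits it, and an example shows that it cannot be dropped. Our proof uses one supporting hyperplane and no compactness. The opposite inclusion is also reproved under its original assumptions of a compact base, minicompleteness and domination.

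**Key words:** *second-order composed contingent derivative, proper perturbation map, Benson proper efficiency, supporting hyperplane*

**Mathematics Subject Classification:** *49J53, 90C29, 90C31*

## 1 Introduction

Sensitivity analysis in vector optimization describes how the efficient set moves with a parameter. Since this set is rarely a single point, one differentiates a set-valued map $G$, the perturbation map, and compares the result with the derivative of the feasible set map $F$. Tanino [9] began this study with contingent derivatives. The convex case was developed by Tanino [10], who used normally minimal points, and then by Shi [8] and Kuk et al. [6].

Second-order and higher-order versions were obtained by Wang and Li [11] and by Xu and Peng [12]; see Bao and Cao [3] for recent work on solution maps. The composed contingent derivative of [5, 14] is defined by taking the contingent cone twice. Liang, Wan and He [7] applied it to Benson proper efficiency [4], and Anh [1] also studied it for perturbation maps.

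The main result of [7], Theorem 3.13 there, says that for a cone-convex map $F$, an interior parameter and a normally Benson proper minimal point, the derivative of $G$ lies in the Benson proper minimal set of the derivative of $F$. Its proof supports the epigraph of $F$ at a doubly indexed family of points and takes two successive weak\* limits of the supporting functionals. It then compares two doubly indexed families of difference quotients.

We pass to the tangent cones first and separate afterwards. The graph of $G$ lies in the boundary of the epigraph of $F$, and tangents to the boundary of a convex set with interior lie in the boundary of its tangent cone. Using this fact twice places the graph of the derivative of $G$ in the boundary of one convex cone. A supporting functional of that cone then certifies proper minimality. The geometric fact is classical, being a form of the Dubovitskii–Milyutin description of interior directions (see [2, Chapter 4]), and we include its proof. Our contribution is the reduction of the theorem to it.

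One point about the statement must be made at the outset. The theorem in [7] is formulated in Banach spaces with "weak\* compact" duals. If this refers to the dual unit balls, the theorem is false for infinite-dimensional parameter spaces. We prove it with no additional assumption when the parameter space is finite dimensional. For other parameter spaces we prove it under the lower semicontinuity used in the original proof. In both cases the compactness assumptions on the duals and on the base of the cone are removed.

Section 2 fixes the notation and recalls standard facts on convex sets. Section 3 contains a short proof of the opposite inclusion [7, Theorem 3.10], followed by the main theorem (Theorem 3.6) and the counterexample. No result of [7] is used.

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Banach spaces, and let $C\subset Y$ be a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. Its negative dual cone is
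$$C^*:=\{\psi\in Y^*\mid \psi(c)\le 0,\ \forall c\in C\}.$$
A base of $C$ is a convex set $B$ with $0\notin B$ such that each nonzero element of $C$ is uniquely a positive multiple of an element of $B$. We write $\partial A$ for the boundary of a set $A$, and $\operatorname{cone}A:=\{ta\mid t\ge0,\ a\in A\}$.

For $F:X\to2^Y$, the profile map is $F_+(x):=F(x)+C$, and $\operatorname{epi}F:=\operatorname{gph}F_+$.

**Definition 2.1.** The map $F$ is $C$-convex if $\operatorname{epi}F$ is convex. It is lower semicontinuous at $\hat x$ if each open set that meets $F(\hat x)$ also meets $F(x)$ for all $x$ near $\hat x$.

**Definition 2.2** ([2])**.** For a subset $S$ and a point $a$ of a normed space, the contingent cone is
$$T(S,a):=\{d\mid \exists t_n\downarrow0,\ \exists d_n\to d \text{ with } a+t_nd_n\in S,\ \forall n\}.$$

This set is closed, increases with $S$, and depends only on the part of $S$ near $a$. It is unchanged when $S$ is replaced by $\operatorname{cl}S$, and it is empty when $a\notin\operatorname{cl}S$.

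**Definition 2.3** ([5, 14])**.** The second-order composed contingent derivative of $F$ at $(\hat x,\hat y)$ in the direction $(\hat u,\hat v)$ is given by
$$\operatorname{gph}D''F(\hat x,\hat y,\hat u,\hat v)=T\big(T(\operatorname{gph}F,(\hat x,\hat y)),(\hat u,\hat v)\big).$$

**Proposition 2.4** ([2, Chapter 4], [13, Section 1.1])**.** *Let $A$ be a convex subset of a normed space and let $a\in A$.*

(a) *$T(A,a)=\operatorname{clcone}(A-a)$. In particular, $T(A,a)$ is a closed convex cone containing $A-a$.*

(b) *If $u\in\operatorname{int}A$, then the segment $(a,u]$ lies in $\operatorname{int}A$. If $\operatorname{int}A\ne\emptyset$, then $\operatorname{cl}(\operatorname{int}A)=\operatorname{cl}A$ and $\operatorname{int}(\operatorname{cl}A)=\operatorname{int}A$.*

(c) *If $\operatorname{int}A\neq\emptyset$ and $a\in\partial A$, then some nonzero continuous linear functional attains its maximum over $A$ at $a$.*

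**Definition 2.5** ([4, 7])**.** Let $\hat y\in A\subset Y$. We write $\hat y\in\operatorname{Min}_CA$ if $A\cap(\hat y-C)=\{\hat y\}$. The point $\hat y$ is Benson proper minimal, written $\hat y\in\operatorname{PrMin}(A,C)$, if
$$\operatorname{clcone}(A+C-\hat y)\cap(-C)=\{0\}.$$
When $A+C$ is convex, such a point is normally Benson proper minimal if also
$$N_{A+C}(\hat y):=\{\psi\in Y^*\mid\psi(y-\hat y)\le0,\ \forall y\in A+C\}\subset\operatorname{int}C^*\cup\{0\}.$$

Clearly $\operatorname{PrMin}(A,C)\subset\operatorname{Min}_CA$.

## 3 Second-order Composed Contingent Derivative of the Proper Perturbation Map

The proper perturbation map of a feasible set map $F:X\to2^Y$ is
$$G(x):=\operatorname{PrMin}(F(x),C),\qquad x\in X.$$
Fix $z:=(\hat x,\hat y)\in\operatorname{gph}F$ and $w:=(\hat u,\hat v)\in X\times Y$. We abbreviate $D''F(\hat x,\hat y,\hat u,\hat v)$ to $D''F$, and likewise for $G$, $F_+$ and $G_+$. By monotonicity of the contingent cone,
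$$D''G(x)\subset D''F(x)\subset D''F_+(x),\qquad x\in X. \tag{3.1}$$

We first treat the inclusion that needs no convexity. The main theorem is independent of this part and uses only Lemmas 3.4 and 3.5.

**Definition 3.1.** The map $F$ is $C$-minicomplete by $G$ near $\hat x$ if $F(x)\subset G(x)+C$ for all $x$ near $\hat x$. A set $H\subset Y$ has the $C$-domination property if $H\subset\operatorname{Min}_CH+C$.

Put $P:=\{0\}\times C$. For $S\subset A\subset X\times Y$, write $S\prec A$ if $A+P\subset A$ and, for each $q\in A$, either $q\in S+P$ or $A\cap(q-P)$ is unbounded. The next lemma recasts the compact base argument of Tanino [9] in a form that can be iterated.

**Lemma 3.2.** *Suppose that $C$ has a compact base. If $S\prec A$, then $T(S,a)\prec T(A,a)$ for every $a\in X\times Y$.*

*Proof.* Since the base is compact and omits $0$, each bounded sequence in $P$ has a subsequence converging in $P$. The inclusions $T(S,a)\subset T(A,a)$ and $T(A,a)+P\subset T(A,a)$ are immediate.

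Let $d\in T(A,a)$, with $t_n\downarrow0$, $d_n\to d$ and $a+t_nd_n\in A$. Choose $p_n\in P$ such that $a+t_n(d_n-p_n)$ belongs to $A$, and either this point belongs to $S$ or $\|p_n\|\ge n$.

If $(p_n)$ has a bounded subsequence, the first alternative eventually holds along it. A cluster point $p\in P$ of that subsequence then satisfies $d-p\in T(S,a)$.

Otherwise $\|p_n\|\to\infty$. Let $b\in P$ be a cluster point of $p_n/\|p_n\|$. For each $r>0$ and all large $n$,
$$a+t_n\big(d_n-rp_n/\|p_n\|\big)\in a+t_n(d_n-p_n)+P\subset A.$$
Thus $d-rb\in T(A,a)$ for all $r>0$, and $T(A,a)\cap(d-P)$ is unbounded. □

**Theorem 3.3** ([7, Theorem 3.10])**.** *Suppose that $C$ has a compact base and that $F$ is $C$-minicomplete by $G$ near $\hat x$. For every $x$ such that $D''F_+(x)$ has the $C$-domination property,*
$$\operatorname{PrMin}(D''F(x),C)\subset\operatorname{Min}_CD''F(x)\subset D''G(x).$$

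*Proof.* By minicompleteness, $\operatorname{epi}G$ and $\operatorname{epi}F$ agree near $z$, so $D''G_+=D''F_+$. Since $\operatorname{gph}G\prec\operatorname{epi}G$, two applications of Lemma 3.2 give $\operatorname{gph}D''G\prec\operatorname{gph}D''F_+$. Hence $\operatorname{Min}_CD''F_+(x)\subset D''G(x)+C$.

By (3.1) and domination, every $y\in\operatorname{Min}_CD''F(x)$ therefore lies in $y_1+C$ for some $y_1\in D''G(x)\subset D''F(x)$. Minimality forces $y=y_1$. □

We now turn to the main theorem.

**Lemma 3.4.** *Let $A$ be a convex subset of a normed space, with $\operatorname{int}A\ne\emptyset$, and let $a\in A$. Then*
$$T(\partial A,a)\subset\partial T(A,a).$$

*Proof.* The set $V:=\bigcup_{s>0}s^{-1}(\operatorname{int}A-a)$ is open and convex. By Proposition 2.4(a) and (b), its closure is $T(A,a)$, and hence $V=\operatorname{int}T(A,a)$.

Let $d\in T(\partial A,a)\subset T(A,a)$, with $t_n\downarrow0$, $d_n\to d$ and $a+t_nd_n\in\partial A$. Suppose that $d\in V$, so that $a+sd\in\operatorname{int}A$ for some $s>0$. For large $n$ we have $a+sd_n\in\operatorname{int}A$ and $t_n<s$. Proposition 2.4(b) then gives $a+t_nd_n\in\operatorname{int}A$, a contradiction. □

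**Lemma 3.5.** *Let $F$ be $C$-convex and $\hat x\in\operatorname{int}(\operatorname{dom}F)$. If $X$ is finite dimensional or $F_+$ is lower semicontinuous at $\hat x$, then $\operatorname{int}(\operatorname{epi}F)\neq\emptyset$.*

*Proof.* It suffices to find a neighborhood $U$ of $\hat x$ and a point $y_0$ with $U\times\{y_0\}\subset\operatorname{epi}F$, because then $U\times(y_0+C)\subset\operatorname{epi}F$. Fix $k\in\operatorname{int}C$.

If $X$ is finite dimensional, take finitely many points $(x_i,y_i)\in\operatorname{gph}F$ such that $U:=\operatorname{conv}\{x_i\}$ is a neighborhood of $\hat x$. For large $r$, the point $y_0:=rk$ lies in every $y_i+C$, and convexity of $\operatorname{epi}F$ gives the claim.

If $F_+$ is lower semicontinuous at $\hat x$, put $y_0:=\hat y+k$. The open set $y_0-\operatorname{int}C$ contains $\hat y$, so it meets $F_+(x)$ for all $x$ near $\hat x$. For these $x$ we have $y_0\in F_+(x)$. □

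**Theorem 3.6** (cf. [7, Theorem 3.13])**.** *Assume that:*

(i) *$F$ is $C$-convex and $\hat x\in\operatorname{int}(\operatorname{dom}F)$;*

(ii) *$\hat y$ is a normally Benson proper minimal point of $F(\hat x)$;*

(iii) *$X$ is finite dimensional, or $F_+$ is lower semicontinuous at $\hat x$.*

*Then, for every direction $(\hat u,\hat v)$ and every $x\in X$,*
$$D''G(x)\subset\operatorname{PrMin}(D''F(x),C).$$

*Proof.* Let $y\in D''G(x)$. Then $y\in D''F(x)$ by (3.1). Put
$$E:=\operatorname{epi}F,\qquad K:=T(E,z),\qquad L:=T(K,w).$$
Since $D''G(x)\neq\emptyset$, we have $w\in T(\operatorname{gph}G,z)\subset K$. By Proposition 2.4(a), $K$ and $L$ are closed convex cones and
$$E-z\subset K\subset K-w\subset L. \tag{3.2}$$
By Lemma 3.5, the sets $E$, $K$ and $L$ all have nonempty interior.

No point of $\operatorname{gph}G$ is interior to $E$. Indeed, if $(x',y')\in\operatorname{int}E$, then $y'-c\in F(x')+C$ for some small $c\in C\setminus\{0\}$, so $y'\notin G(x')$. Thus $\operatorname{gph}G\subset\partial E$, and two applications of Lemma 3.4 give
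$$(x,y)\in T(T(\partial E,z),w)\subset T(\partial K,w)\subset\partial L.$$
By Proposition 2.4(c), and because $L$ is a cone, there is a nonzero $(\varphi,\psi)\in X^*\times Y^*$ such that
$$\varphi(x')+\psi(y')\le0=\varphi(x)+\psi(y),\qquad\forall(x',y')\in L. \tag{3.3}$$

From (3.2) and (3.3),
$$\varphi(x'-\hat x)+\psi(y'-\hat y)\le0,\qquad\forall(x',y')\in E.$$
If $\psi=0$, then $\hat x\in\operatorname{int}(\operatorname{dom}F)$ forces $\varphi=0$. Hence $\psi\ne0$. Taking $x'=\hat x$ gives $\psi\in N_{F(\hat x)+C}(\hat y)$, so $\psi\in\operatorname{int}C^*$ by (ii). Consequently $\psi<0$ on $C\setminus\{0\}$: given $c$ in this set, choose $\eta\in Y^*$ with $\eta(c)>0$ and so small that $\psi+\eta\in C^*$.

Finally, $\operatorname{gph}D''F\subset L$, so (3.3) gives $\psi(y'-y)\le0$ for all $y'\in D''F(x)$. Therefore $\psi\le0$ on $\operatorname{clcone}(D''F(x)+C-y)$, whereas $\psi>0$ on $(-C)\setminus\{0\}$. These two sets are disjoint, which means that $y\in\operatorname{PrMin}(D''F(x),C)$. □

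Assumption (iii) cannot be dropped in any infinite-dimensional parameter space.

**Example 3.7.** Let $X$ be an infinite-dimensional Banach space, $Y=\mathbb R$ and $C=\mathbb R_+$, which has the compact base $\{1\}$. Take a discontinuous linear functional $f$ on $X$, and put $F(x):=\{f(x)\}$ and $z=w=(0,0)$. Then $G=F$ and (i) holds. So does (ii), because
$$N_{F(0)+C}(0)=(-\infty,0]=\operatorname{int}C^*\cup\{0\}.$$

Choose $h_n\to0$ with $f(h_n)=1$. For any $(x,r)\in X\times\mathbb R$, the points $(x+(r-f(x))h_n,\,r)$ lie in $\operatorname{gph}F$ and converge to $(x,r)$. Thus $\operatorname{gph}F$ is a dense linear subspace, and for every $x$,
$$D''G(x)=D''F(x)=\mathbb R,\qquad\operatorname{PrMin}(D''F(x),C)=\emptyset.$$
The inclusion of Theorem 3.6 fails. Here $F_+(h_n)=[1,\infty)$, so $F_+$ is not lower semicontinuous at $0$.

**Remark 3.8.** Theorem 3.13 of [7] assumes (i), (ii), a compact base for $C$, and weak\* compactness of $X^*$ and $Y^*$. A nonzero dual space is never weak\* compact, so the last assumption has to be interpreted. There are two cases.

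(a) The interpretation forces $X$ to be finite dimensional. This happens, for instance, if the dual unit spheres are weak\* compact, which matches the use in [7] of nonzero limits of norm-one functionals. Then (iii) is automatic, and Theorem 3.6 contains the whole statement of [7].

(b) The interpretation admits an infinite-dimensional $X$ together with $Y=\mathbb R$. This happens, with $X=\ell^2$, if the dual unit balls are required to be weak\* compact or weak\* sequentially compact. Then Example 3.7 refutes the statement. The proof in [7] obtains lower semicontinuity of $F_+$ at $\hat x$ from its Lemma 2.11, which is quoted from the finite-dimensional paper [10] and fails in Example 3.7. Once that property is granted, Theorem 3.6 gives the full conclusion.

## 4 Conclusions and Perspectives

Under assumptions (i)–(iii), the sensitivity theorem of Liang, Wan and He follows from Lemma 3.4, used twice, and one supporting hyperplane. Assumption (iii) enters only through $\operatorname{int}(\operatorname{epi}F)\ne\emptyset$, and may be replaced by that condition. Neither a compact base nor weak\* limits are needed, so the objective space may be infinite dimensional. The proof does rely on $\operatorname{int}C\neq\emptyset$, and it would be of interest to find a substitute for ordering cones with empty interior.
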